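# The Exact Worst-Case Speed of Overrelaxation Thresholding Methods for Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double overrelaxation (DORE) method of Qiu and Dogandžić follows each hard thresholding step with two exact line searches. On a fixed support and from a proper start, these searches reproduce conjugate gradients. DORE, however, reaches its final support carrying an iterate computed on another one. We ask whether this history can affect its speed forever, and by how much. Let $\kappa$ be the condition number on the final support. We prove that the worst-case rate of DORE is exactly $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}\approx1-4/\kappa$. The rate is attained from the zero initial estimate with noiseless measurements, so the $\sqrt\kappa$ acceleration of conjugate gradients can be lost permanently. We then show that no amount of memory restores it. With $J$ jointly optimized overrelaxations, the worst-case rate over all histories is at least $(\kappa-1)/(\kappa+7)$ for every $J\ge3$. We determine its limit as $J\to\infty$ for every $\kappa$; for large $\kappa$ the limit is about $1-2\pi/[(\pi-2)\kappa]$.

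**Keywords:** Double overrelaxation, iterative hard thresholding, parallel tangents, convergence rate, sparse signal reconstruction.

## I. Introduction

Hard thresholding methods seek a sparse solution of an underdetermined system $y=Hs$ by alternating a gradient step with the removal of small entries. Qiu and Dogandžić [1] derived one such method, the expectation-conditional maximization either (ECME) iteration, and accelerated it by two line searches through the two latest estimates. The resulting DORE method needed far fewer iterations in their experiments. They left its convergence speed open.

The line searches come from He and Liu [2], who relate them to the method of parallel tangents [3]. Consider a quadratic with condition number $\kappa$. If the first step is a steepest descent step, parallel tangents coincides with conjugate gradients [4], and needs $O(\sqrt\kappa)$ iterations per digit of accuracy instead of $O(\kappa)$. He and Liu restart periodically to secure this property, and the restarted thresholding method of [5] does so whenever the support changes. DORE never restarts. This raises our question: *once DORE has found its final support, does it forget how it got there?*

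Earlier results do not settle this.

- The guarantees for DORE in [1] and [6] use only the fact that it does no worse than one thresholding step. They assign no benefit to the line searches. Kantorovich's inequality accounts for the first search and gives the rate $(\kappa-1)/(\kappa+1)$ on a fixed support. We know of no better published bound for DORE.
- Crowder and Wolfe [7] and Powell [8] showed that conjugate gradients with a wrong initial direction usually converges only linearly. Successive gradients are orthogonal in that recursion, whereas in DORE they generally are not.
- Conjugate gradient methods can be as slow as steepest descent if the preconditioner changes at every step [9] or the objective is not quadratic [10]. In our setting the quadratic is fixed and only the history is unfavorable.

We make three contributions.

***1. Convergence speed.*** We prove that, whatever its history, DORE converges on its final support at a rate of at most
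$$\rho_{\rm D}(\kappa)=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}.\tag{1.1}$$
For large $\kappa$, the second line search thus halves the worst-case number of iterations.

***2. Sharpness.*** We construct noiseless problems on which DORE, started at zero, finds the true support in five iterations and then converges at exactly this rate.

***3. Longer memory.*** We allow any number $J$ of overrelaxations, with jointly optimal weights. As $J$ and $\kappa$ grow, in any relation to each other, the worst-case gain over a single line search tends to $\pi/(\pi-2)\approx2.75$. DORE already gains a factor of two.

Section II reduces DORE to a recursion on its final support. Sections III–V contain the three results, Section VI evaluates the rates, and Section VII lists what remains open. Proofs are in the appendices.

### A. Notation and Terminology

- $H$ is an $N\times m$ sensing matrix of rank $N$, and $H^\dagger=H^T(HH^T)^{-1}$.
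- $H_S$ and $s_S$ are restrictions to the columns and entries indexed by $S$.
- $\mathcal T_r$ retains $r$ entries of largest magnitude and sets the others to zero.
- $\|x\|$ is the Euclidean norm, $\langle x,x'\rangle_A=x^TAx'$, and $\|x\|_A^2=\langle x,x\rangle_A$.
- For $\kappa>1$, we write $\sigma=(\kappa-1)/(\kappa+1)$ and $t=\rho_{\rm D}(\kappa)^2$. Then $\sigma^2=2t/(1+t)$.

The matrix $H$ has the *unique representation property* (URP) if all its $N\times N$ submatrices are invertible. The *rate* of an error sequence $e_k$ is $\limsup_k\|e_k\|^{1/k}$. A sequence that reaches zero is continued by zeros.

## II. The DORE Iteration on Its Final Support

Maximizing the likelihood in [1] amounts to minimizing
$$\mathcal E(s)=(y-Hs)^T(HH^T)^{-1}(y-Hs)$$
over $r$-sparse vectors. The ECME step maps $s$ to $\mathcal T_r\big(s+H^\dagger(y-Hs)\big)$. DORE obtains $s^{(1)}$ and $s^{(2)}$ from $s^{(0)}$ by two ECME steps. For $p\ge2$, iteration $p+1$ is as follows.

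1. Compute the ECME step $\hat s$ from $s^{(p)}$. Stop if $\hat s=s^{(p)}$.
2. Let $\bar z$ minimize $\mathcal E$ on the line through $s^{(p)}$ and $\hat s$.
3. Let $\tilde z$ minimize $\mathcal E$ on the line through $s^{(p-1)}$ and $\bar z$.
4. Put $\tilde s=\mathcal T_r(\tilde z)$.
5. Put $s^{(p+1)}=\tilde s$ if $\mathcal E(\tilde s)<\mathcal E(\hat s)$, and $s^{(p+1)}=\hat s$ otherwise.

The values $\mathcal E(s^{(p)})$ are nonincreasing [1, Secs. III and V].

**Definition 1 (Settling).** DORE *settles* on a set $S$ of $r$ indices at iteration $p_0\ge2$ if $H_S$ has full column rank, $s^{(p_0-1)}$ and $s^{(p_0)}$ vanish outside $S$, and all later ECME steps retain $S$. We then put
$$A=H_S^T(HH^T)^{-1}H_S$$
and denote by $s^\star$ the minimizer of $\mathcal E$ among vectors supported in $S$.

**Lemma 1.**

(a) Suppose that DORE converges to a vector $s$ whose support $S$ has size $r$, and that $H_S$ has full column rank. If every entry of $s+H^\dagger(y-Hs)$ in $S$ is larger in magnitude than every entry outside $S$, then DORE settles on $S$.

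(b) If DORE settles at iteration $p_0$, the errors $e_k=(s^{(p_0-1+k)}-s^\star)_S$ satisfy, for $k\ge1$ and until they vanish,
$$g_k=Ae_k,\qquad z_k=e_k-a_kg_k,\qquad e_{k+1}=z_k+b_k(z_k-e_{k-1}).\tag{2.1}$$
Here $a_k=\|g_k\|^2/\|g_k\|_A^2$, and $b_k$ minimizes $\|e_{k+1}\|_A$. Moreover,
$$E_k:=\|e_k\|_A^2=\mathcal E(s^{(p_0-1+k)})-\mathcal E(s^\star).$$

*Proof:* See Appendix A.

The strict inequality in (a) holds whenever DORE recovers a signal with exactly $r$ nonzero entries from noiseless measurements. By (b), the past enters only through the pair $(e_0,e_1)$. We assume nothing about this pair except $E_1\le E_0$.

## III. Convergence Speed of the DORE Algorithm

**Theorem 1 (Speed After an Arbitrary History).** Suppose that DORE settles at iteration $p_0$ and that $A$ has condition number at most $\kappa$. Then, for all $j\ge1$,
$$\mathcal E(s^{(p_0+j)})-\mathcal E(s^\star)\le C\,j^{1-t}\,t^{\,j}\,\big[\mathcal E(s^{(p_0)})-\mathcal E(s^\star)\big].\tag{3.1}$$
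The constant $C$ depends only on $\kappa$ and is bounded over $\kappa\ge2$. In particular, the rate of DORE is at most $\rho_{\rm D}(\kappa)$.

*Proof:* See Appendix A.

Theorem 1 allows noise and requires no restricted isometry or sparse subspace quotient condition. The number $\rho_{\rm D}$ is also the Chebyshev bound, per step, for conjugate gradients restarted every two steps; see [11] for that method. Related two-step estimates are known for locally optimal eigensolvers [12]. Those arguments rest on minimization over a plane, which DORE does not perform.

Our proof plays two estimates against each other. Both assume that the errors involved are nonzero, and both concern the products
$$\Pi_{i,j}=\prod_{k=i}^{j-1}|b_k|,\qquad \Pi_{i,i}=1.$$
The first shows that small overrelaxation weights force a small error.

**Lemma 2.** For every $j\ge3$ there is a $k\in\{2,\dots,j-1\}$ such that
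$$E_j\le\kappa^3\,j\,\Pi_{2,k}\,\Pi_{k+1,j}\,E_1.\tag{3.2}$$

The second shows that large weights do so too.

**Lemma 3.** There is a constant $C_0\ge1$, depending only on $\kappa$ and bounded over $\kappa\ge2$, such that
$$\Pi_{i,j}^{\,1-t}\,(E_j/E_i)^t\le C_0\,t^{\,j-i}\qquad(2\le i\le j).\tag{3.3}$$

*Proofs:* See Appendix A.

## IV. Reconstruction Problems That Attain the Bound

A slow solution of (2.1) does not by itself make Theorem 1 sharp, because DORE might never generate it. The next result shows that thresholding does generate one, from the initialization used in the experiments of [1].

**Theorem 2 (Sharpness From the Zero Estimate).** Fix $\kappa>1$. For every sufficiently large $r$, every $N\ge2r$, and every sufficiently large $m$, there exist

- an $N\times m$ matrix $H$ with orthonormal rows and the URP, and
- a signal $s^\diamond$ with exactly $r$ nonzero entries,

with the following property. For $y=Hs^\diamond$ and $s^{(0)}=0$, DORE settles on the support of $s^\diamond$ at iteration 5, the matrix $A$ has condition number $\kappa$, and
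$$\mathcal E(s^{(p+1)})=\rho_{\rm D}(\kappa)^2\,\mathcal E(s^{(p)})>0\qquad\text{for all }p\ge4.\tag{4.1}$$

*Proof:* See Appendix B.

Here $s^\diamond$ is the unique sparsest solution, and DORE converges to it. After one change of support, the error follows a spiral in four dimensions. The idea of a self-similar orbit goes back to Crowder and Wolfe [7]. Most of our proof is spent on making the thresholded iteration land exactly on such an orbit.

The slowness is due entirely to the history. Only two distinct eigenvalues of $A$ act on the spiral. If Step 3 were skipped once after settling, the run would become a conjugate gradient run, and the following iteration would return $s^\diamond$ exactly.

## V. Overrelaxation With a Longer Memory

Since the second overrelaxation doubles the speed, one might expect $J$ of them to multiply it by about $J$. We test this on the version that chooses all weights together. Replace Steps 2 and 3 by the following step:

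- Let $\tilde z$ minimize $\mathcal E$ over the affine hull of $\hat s,s^{(p)},\dots,s^{(p-J+1)}$.

Once the support has been fixed for $J$ iterations, the errors obey
$$e_{k+1}=\arg\min\big\{\|e\|_A:\ e\in\operatorname{aff}(e_k,\dots,e_{k-J+1})+\mathbb R\,Ae_k\big\}.\tag{5.1}$$
This is the supermemory gradient method [13]. Let $\rho_J(\kappa)$ be the supremum of its rate over all dimensions, all $A\succ0$ with condition number at most $\kappa$, and all histories $e_0,\dots,e_{J-1}$.

Define $\rho_\infty(\kappa)$ as the solution $\rho\in(0,1)$ of
$$F(\rho):=\frac{(1+\rho^2)\arctan\rho}{\pi\rho^2}-\frac12=\frac1{\kappa-1}.\tag{5.2}$$
Appendix C shows that $F$ decreases strictly from $+\infty$ to $0$.

**Theorem 3 (No Acceleration From Memory).**

(a) For every $J\ge3$ and $\kappa>1$,
$$\rho_J(\kappa)\ge\frac{\kappa-1}{\kappa+7}.$$

(b) For $J>20$, put $\kappa_\pm=1+(1\pm20/J)(\kappa-1)$. Then
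$$\rho_\infty(\kappa_-)\le\rho_J(\kappa)\le\rho_\infty(\kappa_+).$$
Consequently, $\rho_J(\kappa)\to\rho_\infty(\kappa)$ as $J\to\infty$.

For each $r\ge J+1$, both lower bounds are rates of the thresholded scheme on noiseless problems with URP matrices and suitable initial estimates.

*Proof:* See Appendix C.

We have $F(1)=0$ and $F'(1)=-(\pi-2)/(2\pi)$. Part (b) therefore gives
$$\kappa\,[1-\rho_J(\kappa)]\longrightarrow\frac{2\pi}{\pi-2}\approx5.504\qquad(J,\kappa\to\infty),\tag{5.3}$$
however fast $J$ grows relative to $\kappa$. The corresponding constants are $2$ for one line search and $4$ for DORE.

The condition $r\ge J+1$ cannot be weakened. In a run of (5.1) that does not terminate, the current error and the last $J$ steps are eventually nonzero and mutually $A$-orthogonal. Thus memory $r$ forces termination, while memory $r-1$ can leave the method unaccelerated.

Theorem 3 comes from a link with one-sided polynomial approximation of $|x|$. For $0<\rho<1$, define the Poisson average
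$$\mathcal L_\rho(q)=\frac1{2\pi}\int_0^{2\pi}q(\cos\phi)\,\frac{1-\rho^2}{1+\rho^2-2\rho\cos\phi}\,d\phi.\tag{5.4}$$
If $q(\cos\phi)=\sum_lq_l\cos l\phi$, then $\mathcal L_\rho(q)=\sum_lq_l\rho^l$.

**Lemma 4.** Let $q$ be a real polynomial of degree at most $J$.

(a) Suppose that $q(x)\ge|x|$ on $[-1,1]$. If a run of (5.1) with condition number at most $\kappa$ has rate $\rho>0$, then $\rho\le\sigma\mathcal L_\rho(q)$.

(b) Suppose that $q(x)\le|x|$ on $[-1,1]$. If $0<\rho<1$ and $\rho\le\sigma\mathcal L_\rho(q)$, then some run of (5.1) in dimension $J+1$, with condition number at most $\kappa$, has $\|e_k\|_A=\rho^k$ for all $k$.

*Proof:* See Appendix C.

Part (a) uses exponential weighting and Parseval's identity, in the spirit of the control-theoretic analysis of first-order methods [14]. Part (b) uses the isometric extension that underlies quadrature on the unit circle [15].

## VI. Numerical Examples

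The table evaluates the worst-case rates. Its last column is the classical bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which applies when the history is discarded after the last change of support.

| $\kappa$ | One line search | DORE | $J\to\infty$ | History discarded |
|---|---|---|---|---|
| 10 | 0.8182 | 0.7093 | 0.6616 | 0.5195 |
| 100 | 0.9802 | 0.9615 | 0.9486 | 0.8182 |
| 1000 | 0.9980 | 0.9960 | 0.9945 | 0.9387 |

At $\kappa=1000$, these rates correspond to about 1150, 580, 420 and 36 iterations per decimal digit.

## VII. Concluding Remarks

DORE need not forget how it reached its final support. Its second line search always provides the gain in Theorem 1, and one change of support can prevent any further gain. In the worst case, a single restart is worth more than an arbitrarily long memory.

Our results do not cover:

- typical rates for random sensing matrices;
- sparsity levels above the true support size, when the support fails to settle;
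- three or more line searches performed one after another rather than jointly;
- whether the histories in Theorem 3 can be reached from the zero estimate.

## Appendix A. Proofs of Lemmas 1–3 and Theorem 1

*Proof of Lemma 1:* (a) For large $p$, the vector $s^{(p)}$ is nonzero on $S$. Being $r$-sparse, it vanishes elsewhere. The strict inequality persists by continuity, so the ECME step retains $S$.

(b) By induction, all points in Steps 1–3 are supported in $S$, so Step 4 changes nothing. We have $\mathcal E(\tilde z)\le\mathcal E(\bar z)\le\mathcal E(\hat s)$. By strict convexity, equality throughout implies $\tilde z=\hat s$. Step 5 therefore returns $\tilde z$ in either case.

Let $s$ be supported in $S$ and put $e=(s-s^\star)_S$. The normal equations for $s^\star$ give $\mathcal E(s)-\mathcal E(s^\star)=\|e\|_A^2$ and $[H^\dagger(y-Hs)]_S=-Ae$. Steps 2 and 3 are thus (2.1). ∎

We next collect some consequences of (2.1). Kantorovich's bound for a steepest descent step [4] gives
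$$E_{k+1}\le\|z_k\|_A^2\le\sigma^2E_k.\tag{A.1}$$
The vector $e_{k+1}$ is $A$-orthogonal to $z_k-e_{k-1}$. With $h_k=\|z_k-e_{k-1}\|_A^2>0$, it follows that
$$\langle e_{k+1},z_k\rangle_A=\langle e_{k+1},e_{k-1}\rangle_A=E_{k+1},\tag{A.2}$$
$$\|z_k\|_A^2=E_{k+1}+b_k^2h_k,\qquad E_{k-1}=E_{k+1}+(1+b_k)^2h_k.\tag{A.3}$$
Since $\|z_k\|_A^2\le\sigma^2E_{k-1}$, (A.3) implies $|b_k|\le\sigma|1+b_k|$. Hence
$$1+|b_k|\le(1-\sigma)^{-1}\le\kappa.\tag{A.4}$$

*Proof of Lemma 2:* Put $c_k=g_k^Tg_{k-1}$ and $\Delta_k=E_{k-1}-E_k$ for $k\ge2$. The first line search gives $g_k^TAz_k=0$, so
$$c_{k+1}=-b_kc_k.$$
Consequently, $|c_k|=\Pi_{2,k}|c_2|\le\Pi_{2,k}\lambda_{\max}(A)E_1$.

By (A.2) at index $k-1$, we have $\langle e_k,e_{k-1}\rangle_A=E_k+a_{k-1}c_k$. Therefore
$$\langle z_k,e_{k-1}\rangle_A=E_k+(a_{k-1}-a_k)c_k.$$
Take the $A$-inner product of the last equation in (2.1) with $e_{k-1}$ and use (A.2). This yields
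$$\Delta_{k+1}=b_k\Delta_k-(1+b_k)(a_{k-1}-a_k)c_k.$$
Since $0<a_k\le1/\lambda_{\min}(A)$, (A.4) gives
$$\Delta_{k+1}\le|b_k|\Delta_k+\kappa^2\Pi_{2,k}E_1.$$
Iterating,
$$\Delta_j\le\Pi_{2,j}E_1+\kappa^2E_1\sum_{k=2}^{j-1}\Pi_{2,k}\Pi_{k+1,j}.$$
The first term is at most $\kappa\,\Pi_{2,2}\Pi_{3,j}E_1$. Also, (A.1) gives $E_j\le\Delta_j/(1-\sigma^2)\le\kappa\Delta_j$. Choosing the largest product in the sum proves (3.2). ∎

*Proof of Lemma 3:* We may assume $i<j$ and $\Pi_{i,j}>0$. By (A.3), $h_k\ge(E_{k-1}-E_{k+1})/(1+|b_k|)^2$. Together with (A.1) and the first part of (A.3), this gives
$$(1+|b_k|)^2\,\frac{2t}{1+t}\ge(1+2|b_k|)\frac{E_{k+1}}{E_k}+b_k^2\,\frac{E_{k-1}}{E_k}.\tag{A.5}$$
For $k\ge2$, define
$$u_k=\frac{|b_k|}t,\qquad x_k=\ln\frac{tE_{k-1}}{E_k},\qquad Y_k=1+\frac{1+t}{1-t}\,x_k,\qquad W_k=\frac{1+2t}{Y_k+2t}.$$
By (A.1), $x_k\ge\ln\frac{1+t}2>-\frac{1-t}{1+t}$, so $Y_k>0$.

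Substitute $E_{k+1}/E_k\ge t(1-x_{k+1})$ and $E_{k-1}/E_k\ge(1+x_k)/t$ into (A.5). After rearrangement,
$$(1+2tu_k)\,Y_{k+1}\ge u_k^2\,(Y_k+2t).$$
Put $v=\sqrt{Y_{k+1}W_k}$ and solve this quadratic inequality:
$$u_k\le v\cdot\frac{tv+\sqrt{t^2v^2+1+2t}}{1+2t}.$$
The logarithm of the fraction is concave in $v>0$. At $v=1$ it vanishes and has derivative $t/(1+t)$. Since $v\le(Y_{k+1}+W_k)/2$, we obtain
$$\ln u_k\le f(Y_{k+1})+f(W_k),\qquad f(x)=\tfrac12\ln x+\frac{t\,(x-1)}{2(1+t)}.\tag{A.6}$$

Now pair terms with the same index. We have
$$Y_kW_k-1=\frac{2t(Y_k-1)}{Y_k+2t},\qquad W_k-1=-\frac{Y_k-1}{Y_k+2t}.$$
Using $\ln(Y_kW_k)\le Y_kW_k-1$ and then $(Y_k-1)(W_k-1)\le0$ gives
$$f(Y_k)+f(W_k)\le\frac{t\,(Y_k-1)(1+W_k)}{2(1+t)}\le\frac t{1+t}(Y_k-1).\tag{A.7}$$

Sum (A.6) over $i\le k<j$. The terms $f(W_i)$ and $f(Y_j)$ remain unpaired. They satisfy
$$f(W_i)\le f\Big(1+\frac1{2t}\Big),\qquad f(Y_j)-\frac{t(Y_j-1)}{1+t}\le\sup_{x>0}\Big[\tfrac12\ln x-\frac{t(x-1)}{2(1+t)}\Big].$$
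Let $C_1\ge0$ be the sum of these two bounds. It is finite, and it is bounded for $t\ge1/17$, that is, for $\kappa\ge2$. By (A.7),
$$\ln\Pi_{i,j}-(j-i)\ln t\le C_1+\frac t{1-t}\sum_{k=i+1}^jx_k=C_1+\frac t{1-t}\Big[(j-i)\ln t+\ln\frac{E_i}{E_j}\Big].$$
Multiply by $1-t$ and exponentiate to get (3.3). ∎

*Proof of Theorem 1:* Let $j\ge3$ with $E_j>0$, and take $k$ from Lemma 2. By monotonicity, $E_j/E_1\le(E_k/E_2)(E_j/E_{k+1})$. Combine this inequality, raised to the power $t$, with (3.2), raised to the power $1-t$. Two applications of Lemma 3 give
$$\frac{E_j}{E_1}\le(\kappa^3j)^{1-t}\Big[\Pi_{2,k}^{1-t}\Big(\frac{E_k}{E_2}\Big)^t\Big]\Big[\Pi_{k+1,j}^{1-t}\Big(\frac{E_j}{E_{k+1}}\Big)^t\Big]\le C_0^2(\kappa^3j)^{1-t}\,t^{\,j-3}.$$
The factor $\kappa^{3(1-t)}$ is bounded because $1-t\le8/\kappa$. Shifting the index by one, and using $E_2\le E_1$ for the first step, proves (3.1). ∎

## Appendix B. Proof of Theorem 2

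We first show how to complete a small Gram matrix to a sensing matrix.

**Lemma 5.** Let $B$ be an $n\times n$ matrix with $0\prec B\prec I$, let $N\ge n$, and let $\varepsilon>0$. For all sufficiently large $m$, there is an $N\times m$ matrix $H$ with orthonormal rows and the URP whose first $n$ columns have Gram matrix $B$ and whose other columns have norm below $\varepsilon$.

*Proof:* Choose an $N\times n$ matrix $H_0$ with $H_0^TH_0=B$, and put $G=(I-H_0H_0^T)^{1/2}\succ0$. Let $H=[H_0\ \ GQ]$, where $QQ^T=I$. Then $HH^T=I$.

For large $m$, the admissible $Q$ form a connected real-analytic manifold. Those with all column norms below $\varepsilon$ form an open subset. It is nonempty, since it contains $k^{-1/2}[I\ \cdots\ I\ \ 0]$ for large $k$.

Consider an $N\times N$ minor of $H$ that uses $j$ columns of $H_0$, with span $V$. It is nonzero when the $N-j$ columns of $Q$ involved are an orthonormal basis of $(G^{-1}V)^\perp$, and such a $Q$ exists. Each minor is therefore a nonzero analytic function of $Q$. Almost every $Q$ gives the URP. ∎

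*Proof of Theorem 2:* We choose $r$ first, then a large number $D$, and then a small number $\theta$.

**1. The spiral.** Let $\omega=\sqrt t\,e^{\mathrm i\phi}$, where $0<\phi<\pi/4$ and $\cos2\phi=t$. On $\mathbb R^4=\mathbb C^2$, put
$$A=\operatorname{diag}(|1-\omega|^2,|1+\omega|^2),\qquad g_k=(\omega^k,(-\omega)^k),\qquad e_k=A^{-1}g_k\quad(k\in\mathbb Z).$$
The eigenvalues are $(1+t)(1\mp\sigma)$, so the condition number is $\kappa$. Direct substitution gives
$$a_k=\frac1{1+t},\qquad e_{k+1}=(1+t)e_k-g_k-te_{k-1},\qquad E_k=t^kE_0,\qquad\langle e_{k+1},e_{k-1}\rangle_A=E_{k+1}.$$
Hence (2.1) holds with $b_k=t$. Also $g_{k+1}^Tg_k=0$, so (A.2) gives $\langle e_{k+1},e_k\rangle_A=E_{k+1}$.

Put $d=e_1-e_0$. Then $g_1^Td=0$, and the following hold.

(i) The vectors $d,g_1,e_1$ are linearly independent. Indeed, $d$ and $g_1$ are nonzero and orthogonal, and $g_2$ is orthogonal to both but not to $e_1$.

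(ii) None of $g_1$, $e_1$ and $e_k-e_1$ $(k\ge2)$ is a multiple of $d$. For the last family, this is because $e_1$ minimizes $\|\cdot\|_A$ on $e_1+\mathbb Rd$.

(iii) $d^T(e_2-e_1)=t\|d\|^2>0$.

**2. Coordinates.** Put $\ell=\|d\|$, $u=d/\ell$, $\nu=u^TAu$ and $R=2\|Ad\|+\|g_1\|$. Take any $r\ge5$ with $\ell\nu\sqrt{r-1}>2R$.

Embed $\mathbb R^4$ isometrically in $\mathbb R^r$ as follows. Send $u$ to the first coordinate vector. Map $u^\perp$ into the other coordinates by an $(r-1)\times3$ matrix with orthonormal columns and row norms below $2/\sqrt{r-1}$. Such matrices exist, since constant, cosine and sine columns have row norms $\sqrt{3/(r-1)}$. After a small generic rotation of the last $r-1$ coordinates, all the vectors in (ii) are nonzero in each of these coordinates.

Extend $A$ by $(1+t)I$ on the orthogonal complement of the embedded space. By the choice of $r$,
$$\big|[A(\mu u-e_1)]_i\big|<\ell\nu\qquad(\ell\le\mu\le2\ell,\ \ 2\le i\le r).\tag{B.1}$$

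**3. A run in the plane.** Put $K=\nu\sqrt{r-1}$. For large $D$, define
$$B_0=\begin{pmatrix}\nu&K\\K&D\end{pmatrix}\succ0,\qquad\alpha=\frac{\nu^2+K^2}{\nu^3+2\nu K^2+DK^2},\qquad\mu=\frac\ell{1-\alpha\nu},\qquad\tau=\alpha\mu K.$$
As $D\to\infty$, $\mu$ decreases strictly to $\ell$ and $D\tau$ stays bounded.

Let $\xi^\star=(\mu,0)^T$. Run DORE without thresholding on $\theta\|\xi-\xi^\star\|_{B_0}^2$, starting from $\xi^{(0)}=0$. The ECME step is $\xi\mapsto\xi-\theta B_0(\xi-\xi^\star)$. As $\theta\to0$, both $\xi^{(1)}$ and $\xi^{(2)}$ tend to $0$. Therefore $\xi^{(3)}$ tends to the steepest descent point from $0$, which is $(\mu-\ell,\tau)^T$.

After a second steepest descent step in the plane, the gradient is parallel to the gradient at $0$. The line through $0$ and that point thus contains $\xi^\star$. Hence $\xi^{(4)}\to\xi^\star$.

Rotate the plane by an angle tending to zero so that $\xi^{(4)}$ lies on the first axis. In the new coordinates, write $\nu',K',D'$ for the entries of $B_0$, and
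$$\xi^{(3)}=(\mu'-\ell',\tau')^T,\qquad\xi^{(4)}=(\mu',0)^T,\qquad B_0(\xi^{(4)}-\xi^\star)=(\gamma_1,\gamma_2)^T.$$
As $\theta\to0$, the primed numbers tend to the unprimed ones, and $\gamma_1,\gamma_2\to0$.

**4. Joining the run to the spiral.** Put $e_0'=e_0+\eta(z_1-e_0)$ and $d'=e_1-e_0'$. Then $g_1^Td'=\eta a_1\|g_1\|^2$. By the inverse function theorem, there is an $\eta$, tending to zero with $\theta$, such that
$$g_1^Td'/\|d'\|_A^2=\gamma_1/(\nu'\ell').\tag{B.2}$$
With $b=t/(1-\eta)$, we have $e_2=z_1+b(z_1-e_0')$.

Both (2.1) and the left side of (B.2) are invariant under scaling $A$, scaling all errors, and rotating $\mathbb R^r$. Apply such changes, each tending to the identity as $\theta\to0$, to arrange that
$$d'=\ell'u,\qquad u^TAu=\nu',\qquad\text{and hence}\qquad u^Tg_1=\gamma_1.\tag{B.3}$$
Here $u$ still denotes the first coordinate vector.

Let $w$ be the minimum-norm solution of
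$$w^Tu=K',\qquad w^Te_1=\gamma_2,\qquad w^T(2e_2-z_1)=bD'\tau'.\tag{B.4}$$
Since $2e_2-z_1=e_1+2bd'-(1+2b)a_1g_1$, these equations are independent for small $\theta$ by (i). As $\theta\to0$, $w$ tends to a vector $w_D$ that stays bounded as $D\to\infty$.

Now fix $D$ so large that
$$\mu\le2\ell,\qquad w_D^TA^{-1}w_D<D,\qquad t\tau<\min_i|(\mu u+e_2-e_1)_i|,\tag{B.5}$$
with all quantities evaluated in the limit $\theta\to0$. The last condition can be met because, by (iii) and part 2 of this proof, its right side has a positive limit.

Excluding countably many $D$, we also ensure that $\mu u-e_1$ and all $\mu u+e_k-e_1$ $(k\ge2)$ have nonzero first entries. Since $e_k\to0$, all entries of these vectors are then bounded away from zero, uniformly in $k$. This remains true for small $\theta$.

Let $v\in\mathbb R^{r-1}$ have all entries equal to $1/\sqrt{r-1}$. On $\mathbb R^r\times\mathbb R^{r-1}$, define
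$$B=\theta\begin{pmatrix}A&wv^T\\vw^T&D'I\end{pmatrix},\qquad s^\diamond=(\mu'u-e_1,\ 0).$$
For small $\theta$, (B.5) gives $0\prec B\prec I$. The support of $s^\diamond$ is $S=\{1,\dots,r\}$.

**5. The thresholded run.** Run DORE from zero with $\mathcal E(s)=\|s-s^\diamond\|_B^2$ and ECME step $\mathcal T_r(s-B(s-s^\diamond))$. Put $S'=\{1,r+1,\dots,2r-1\}$.

By (B.3) and (B.4), the restriction of $\mathcal E$ to the plane $\{(\xi_1u,\xi_2v)\}$ has the same Hessian as the objective in part 3, and the same gradient at $\xi^{(4)}$. The two therefore differ by a constant. At points of this plane, the part of the gradient supported in $S'$ lies in the plane. So DORE follows the planar run for as long as its ECME steps retain $S'$.

*Iterations $p=1,2,3$.* Before thresholding, the entries in $S'$ equal $\theta(p\mu\nu+o(1))$. The others equal $\theta([A(\mu u-e_1)]_i+o(1))$. By (B.1), $S'$ is retained.

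*Iteration 4.* The entries of $s^{(3)}$ in $S'$ have positive limits and the ECME increment is $O(\theta)$, so $S'$ is retained again. Thus
$$s^{(3)}=s^\diamond+(e_0',\tau'v),\qquad s^{(4)}=(\mu'u,0)=s^\diamond+(e_1,0).$$

*Iteration 5.* The vector to be thresholded is $(\mu'u-\theta g_1,\,-\theta\gamma_2v)$. Entries $2,\dots,r$ of $g_1$ have nonzero limits, while $\gamma_2\to0$. Hence $S$ is retained, and $\bar z=s^\diamond+(z_1,0)$.

The second search line has direction $(z_1-e_0',-\tau'v)$ and contains $s^\diamond+(e_2,-b\tau'v)$. Since $e_2$ is $A$-orthogonal to $z_1-e_0'$, (B.4) gives
$$\big\langle(e_2,-b\tau'v),\,(z_1-e_0',-\tau'v)\big\rangle_B=\theta\tau'\big[bD'\tau'-w^T(2e_2-z_1)\big]=0.$$
That point is therefore $\tilde z$. By (B.5), thresholding turns it into $s^\diamond+(e_2,0)$. This estimate is accepted, because $\theta E_2<\theta\|z_1\|_A^2\le\mathcal E(\hat s)$.

*Later iterations.* Along the spiral, the entries in $S$ are bounded away from zero and all ECME increments are $O(\theta)$, uniformly in $p$. By induction, $s^{(p)}=s^\diamond+(e_{p-3},0)$ for all $p\ge4$. This gives (4.1).

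**6. The sensing matrix.** Fix a small $\theta$. The magnitudes retained in all ECME steps of this run have a positive lower bound. Apply Lemma 5 to $B$, and extend $s^\diamond$ by zeros. As $\mathcal E$ is nonincreasing, the ECME increment in each added coordinate is at most $\varepsilon\sqrt{\mathcal E(0)}$. For small $\varepsilon$, no added coordinate is ever retained, and the run is unchanged. ∎

## Appendix C. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4(a):* Denote the rate by $\rho_0$. By Kantorovich's bound, $0<\rho_0\le\sigma<1$. Write $E_k=\|e_k\|_A^2$. For $k\ge J-1$, the optimality conditions in (5.1) give
$$\langle e_{k+l},e_k\rangle_A=E_{k+l}\quad(0\le l\le J),\qquad\langle e_{k+1},Ae_k\rangle_A=0.\tag{C.1}$$
After scaling, $A=I-\sigma Z$, where $Z$ is symmetric and $\|Z\|\le1$.

Fix $i\ge J-1$ and $\rho\in(\rho_0,1)$. Define
$$x_k=\rho^{-k}A^{1/2}e_{i+k},\qquad X(\phi)=\sum_{k\ge0}x_ke^{\mathrm ik\phi},\qquad\Sigma=\sum_{k\ge0}\|x_k\|^2<\infty.$$
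For $0\le l\le J$, Parseval's identity and (C.1) give
$$\frac1{2\pi}\int_0^{2\pi}\cos(l\phi)\,\|X\|^2d\phi=\sum_{k\ge0}x_k^Tx_{k+l}=\rho^l\sum_{k\ge l}\|x_k\|^2=\rho^l\Sigma+O(E_i).\tag{C.2}$$
The implied constant depends only on $J$ and $\rho_0$.

The last relation in (C.1) says that $x_k^Tx_{k+1}=\sigma x_k^TZx_{k+1}$. Summing over $k$,
$$\int_0^{2\pi}\cos\phi\,\|X\|^2d\phi=\sigma\int_0^{2\pi}\cos\phi\;X^*ZX\,d\phi\le\sigma\int_0^{2\pi}q(\cos\phi)\,\|X\|^2d\phi.$$
By (C.2), $[\rho-\sigma\mathcal L_\rho(q)]\,\Sigma\le C_2E_i$, where $C_2$ is independent of $i$ and $\rho$.

Suppose that $\rho_0>\sigma\mathcal L_{\rho_0}(q)$, and let $\rho$ decrease to $\rho_0$. By monotone convergence, the tails $R_i=\sum_{k\ge i}\rho_0^{-2k}E_k$ are finite and satisfy
$$R_i\le C_3\,\rho_0^{-2i}E_i=C_3(R_i-R_{i+1}),$$
with $C_3$ independent of $i$. Thus $R_i$ decays geometrically, and the rate is smaller than $\rho_0$. This is a contradiction. ∎

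*Proof of Lemma 4(b):* The matrix $(\rho^{|i-j|})_{0\le i,j\le J}$ is positive definite. Let $v_0,\dots,v_J\in\mathbb R^{J+1}$ have this Gram matrix. The map $v_i\mapsto v_{i+1}$ $(0\le i<J)$ is an isometry, so it extends to an orthogonal matrix $U$. Put $V=(U+U^T)/2$.

If $q(\cos\phi)=\sum_lq_l\cos l\phi$, then $q(V)=\sum_lq_l(U^l+U^{-l})/2$. Hence
$$M:=v_0^T|V|v_0\ge v_0^Tq(V)v_0=\mathcal L_\rho(q)\ge\rho/\sigma.$$
Define
$$A=I-\frac\rho M\operatorname{sign}(V),\qquad x_k=\rho^kU^kv_0,\qquad e_k=A^{-1/2}x_k.$$
The matrix $A$ is positive definite, has condition number at most $\kappa$, and commutes with $U$. Therefore
$$x_{k+1}^TAx_k=\rho^{2k+1}v_0^TVAv_0=\rho^{2k+1}\Big(\rho-\frac\rho M\,M\Big)=0.\tag{C.3}$$
By the choice of Gram matrix,
$$x_{k+l}^Tx_k=\|x_{k+l}\|^2\qquad(0\le l\le J).\tag{C.4}$$

In the variable $x=A^{1/2}e$, step (5.1) minimizes $\|x\|$ over $x_k$ plus the span of the $J$ vectors
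$$Ax_k,\quad x_k-x_{k-1},\quad\dots,\quad x_k-x_{k-J+1}.$$
The last $J-1$ of them are independent and orthogonal to $x_k$, whereas $x_k^TAx_k>0$. So all $J$ are independent.

By (C.3) and (C.4), all $J$ are orthogonal to $x_{k+1}$. Since the dimension is $J+1$, they span $x_{k+1}^\perp$. Finally, $x_k-x_{k+1}\in x_{k+1}^\perp$ by (C.4). The search set is thus $x_{k+1}+x_{k+1}^\perp$, and its point of least norm is $x_{k+1}$. ∎

*Proof of Theorem 3:* Put $P(x)=1+\rho^2-2\rho x$ and $\psi(x)=(|x|-x)/P(x)$. Write $\overline h$ for the mean of $h(\cos\phi)$ over a period. By (5.4),
$$\mathcal L_\rho(x+Ph)=\rho+(1-\rho^2)\,\overline h.\tag{C.5}$$
The inequality $\rho\le\sigma\mathcal L_\rho(q)$ of Lemma 4 is equivalent to
$$\frac{\mathcal L_\rho(q)-\rho}{2\rho}\ge\frac1{\kappa-1}.\tag{C.6}$$

(a) On $[-1,1]$, we have $h(x):=(x^2-x)/(1+\rho)^2\le\psi(x)$. The cubic $q=x+Ph$ therefore lies below $|x|$. By (C.5),
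$$\mathcal L_\rho(q)-\rho=\frac{1-\rho}{2(1+\rho)}\ge\frac{1-\rho}4.$$
Thus (C.6) holds at $\rho=(\kappa-1)/(\kappa+7)$, and Lemma 4(b) applies.

(b) The Fourier series
$$|\cos\phi|=\frac2\pi+\frac4\pi\sum_{n\ge1}\frac{(-1)^{n+1}\cos2n\phi}{4n^2-1}$$
gives $\mathcal L_\rho(|x|)=2(1+\rho^2)\arctan(\rho)/(\pi\rho)$. Hence
$$F(\rho)=\frac{\mathcal L_\rho(|x|)-\rho}{2\rho}=\frac{1-\rho^2}{2\rho}\,\overline\psi.$$
Both factors on the right decrease in $\rho$, so $F$ decreases strictly from $+\infty$ to $0$. Since $P\le2(1+\rho^2)$, we also have $\overline\psi\ge1/[\pi(1+\rho^2)]$.

Favard's theorem [16, Ch. 7] states that a $2\pi$-periodic function with Lipschitz constant $L$ is uniformly within $\pi L/(2J)$ of a trigonometric polynomial of degree at most $J-1$. The even function $\psi(\cos\phi)$ has Lipschitz constant at most $2/(1+\rho^2)$. So there is a polynomial $h$ of degree at most $J-1$ with
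$$|h-\psi|\le\delta:=\frac\pi{J(1+\rho^2)}\quad\text{on }[-1,1].$$
The polynomials $q_\pm=x+P\,(h\pm\delta)$ have degree at most $J$ and satisfy $q_-\le|x|\le q_+$. Since $2\delta\le(2\pi^2/J)\,\overline\psi$ and $2\pi^2<20$, (C.5) gives
$$\Big|\frac{\mathcal L_\rho(q_\pm)-\rho}{2\rho}-F(\rho)\Big|\le\frac{20}J\,F(\rho).\tag{C.7}$$

Suppose that a run has rate $\rho>0$. Lemma 4(a) for $q_+$, together with (C.6) and (C.7), gives $(1+20/J)F(\rho)\ge1/(\kappa-1)$. This means $\rho\le\rho_\infty(\kappa_+)$.

Conversely, take $\rho=\rho_\infty(\kappa_-)$. By (C.7), $q_-$ satisfies (C.6), so Lemma 4(b) provides a run with this rate.

It remains to place these runs in a sensing problem. Extend $A$ to dimension $r$ by an identity block, and scale it so that $A\prec I$. By Lemma 5 with $N\ge2r$, it equals $H_S^TH_S$ for a URP matrix $H$ with orthonormal rows. Choose $s^\diamond$ supported on $S$, with all entries larger than $2\sup_k\|e_k\|$, and put $y=Hs^\diamond$. Start from the estimates $s^\diamond+e_k$, $0\le k<J$.

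Before thresholding, each ECME vector differs from $s^\diamond$ by an orthogonal projection of the current error. It therefore retains $S$, and the scheme follows (5.1). ∎

## References

[1] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880, 2010. Journal version: "Sparse signal reconstruction via ECME hard thresholding," *IEEE Trans. Signal Processing*, vol. 60, no. 9, 2012.

[2] Y. He and C. Liu, "The dynamic ECME algorithm," arXiv:1004.0524, 2010.

[3] B. V. Shah, R. J. Buehler, and O. Kempthorne, "Some algorithms for minimizing a function of several variables," *J. Soc. Indust. Appl. Math.*, vol. 12, pp. 74–92, 1964.

[4] D. G. Luenberger and Y. Ye, *Linear and Nonlinear Programming*, 3rd ed. New York: Springer, 2008.

[5] J. D. Blanchard, J. Tanner, and K. Wei, "CGIHT: Conjugate gradient iterative hard thresholding for compressed sensing and matrix completion," *Information and Inference*, vol. 4, pp. 289–327, 2015.

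[6] T. Blumensath, "Accelerated iterative hard thresholding," *Signal Processing*, vol. 92, pp. 752–756, 2012.

[7] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM J. Res. Develop.*, vol. 16, pp. 431–433, 1972.

[8] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Math. Programming*, vol. 11, pp. 42–49, 1976.

[9] A. V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 1267–1280, 2007.

[10] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[11] G. E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, vol. 11, pp. 57–76, 1968.

[12] E. E. Ovtchinnikov, "Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: Computing an extreme eigenvalue," *SIAM J. Numer. Anal.*, vol. 46, pp. 2567–2592, 2008.

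[13] E. E. Cragg and A. V. Levy, "Study on a supermemory gradient method for the minimization of functions," *J. Optim. Theory Appl.*, vol. 4, pp. 191–205, 1969.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

[15] W. B. Gragg, "Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle," *J. Comput. Appl. Math.*, vol. 46, pp. 183–198, 1993.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.
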